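# Global Convergence of a Normalized On-line Algorithm for the Blind Separation of Sources with Power-Law Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive algorithms for Blind Source Separation (BSS) are usually analyzed by averaging the update and linearizing it at a solution. For impulsive sources this average may not exist. We show that, in this situation, the normalized step size of Cruces, Cichocki and Castedo turns on-line iterative inversion into a random Gaussian elimination. We consider i.i.d. samples of an invertible mixture of any number of pairwise independent sources with power-law tails, in independent noise with enough moments. If each output uses a different and sufficiently high power as its nonlinearity, and the gain decreases as $\log n/n$, the algorithm separates the sources almost surely from every nonsingular initial matrix. The crosstalk from a source of tail index $\alpha$ decays as $n^{-1/\alpha}$, up to logarithmic factors. For $\alpha<2$ and independent sources with finite Fisher information, this exponent is optimal. With a common power on all outputs, the algorithm can fail in large dimensions.

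## 1 Introduction

In BSS, $N\ge2$ unknown sources have to be recovered from the observations

$$x(n)=Hs(n)+v(n),\tag{1}$$

where $H$ is an unknown invertible real $N\times N$ matrix and $v$ is noise. An adaptive algorithm updates a matrix $W^{(n)}$ and produces the outputs $y=W^{(n)}x(n)$. It succeeds if the global system $G^{(n)}=W^{(n)}H$ approaches a permutation matrix after its rows are rescaled.

Cruces, Cichocki and Castedo [1] showed that many such algorithms are iterative inversions of a nonlinear correlation matrix $R_{fg}=E[f(y)g^T(y)]$. They deduced a normalized step size, intended to give speed and numerical stability, and conditions for local stability. Their stability analysis, like those in [2, 3, 4], concerns the averaged recursion near a solution. It does not tell us whether the stochastic algorithm reaches a solution from an arbitrary starting point.

We answer this question for sources with power-law tails,

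$$P(|s_k|>t)\sim c_k\,t^{-\alpha_k}\quad(t\to\infty),\qquad c_k,\alpha_k>0.\tag{2}$$

Cauchy, Student, Pareto and non-Gaussian stable sources are of this kind. For the nonlinearities that we use, $R_{fg}$ does not exist, so there is no averaged recursion to study. Our main result is that the normalized algorithm nevertheless separates almost surely, for every $N$ and every nonsingular initial matrix. It needs distinct and sufficiently high powers as nonlinearities, a gain of order $\log n/n$, and the independence and noise assumptions of Theorem 1. The sources may be skewed, have different tail indices and have no mean. No whitening is used.

Section 2 writes the algorithm as an exact matrix inversion, and Section 3 describes the effect of an outlier. Section 4 discusses earlier work. Section 5 states the convergence results and Section 6 concludes. The longer proofs are in the appendices.

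## 2 The Normalized Algorithm as an Exact Matrix Inversion

With $f(y)=y$, the on-line algorithm of [1, eqs. (20), (23), (26)] reads

$$W^{(n+1)}=W^{(n)}-\mu_n\,\frac{y\,g^T(y)-I}{1+\mu_n\,g^T(y)\,y}\,W^{(n)}.\tag{3}$$

We start it at any time $n_0\ge2$ and choose

$$g_i(y)=|y_i|^{q_i}\operatorname{sgn}(y_i),\qquad \mu_n=\mu\,\frac{\log n}{n},\quad \mu>0.\tag{4}$$

Put $\nu_n=\mu_n/(1+\mu_n)$ and $T=1+\nu_n g^T(y)y$. The matrix that multiplies $W^{(n)}$ on the right-hand side of (3) is $(1-\nu_n/T)^{-1}(I-\nu_n yg^T(y)/T)$. The Sherman–Morrison formula therefore gives

$$(W^{(n+1)})^{-1}=\Big(1-\frac{\nu_n}{T}\Big)\Big((W^{(n)})^{-1}+\nu_n\,x\,g^T(y)\Big).\tag{5}$$

Because of the normalization, (5) holds exactly for samples of any size. In particular, $W^{(n)}$ never becomes singular.

We now pass to the scale of the outliers. Let $p_i=q_i+1$, $S_n=\operatorname{diag}(\nu_n^{1/\alpha_k})$ and $\Lambda_n=\operatorname{diag}(\nu_n^{1/p_i})$, and define

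$$z=H^{-1}x,\qquad \xi=S_nz,\qquad B_n=S_n(G^{(n)})^{-1}\Lambda_n^{-1},\qquad \eta=\Lambda_ny=B_n^{-1}\xi.\tag{6}$$

Then $T=1+\sum_i|\eta_i|^{p_i}$, and (5) becomes

$$B_{n+1}=\Big(1-\frac{\nu_n}{T}\Big)\,S_{n+1}S_n^{-1}\,\big(B_n+\xi\,g^T(\eta)\big)\,\Lambda_n\Lambda_{n+1}^{-1}.\tag{7}$$

The two diagonal factors are $I+O(1/n)$, and $1/n=o(\nu_n)$. Rows of $B_n$ correspond to sources and columns to outputs.

## 3 Iterative Inversion as Gaussian Elimination

Most of the time $\xi$ is very small, and (7) slowly shrinks $B$. About once in $1/\nu_n$ samples one source produces an outlier, so that $\xi\approx\pm te_k$. Its ideal effect is the map

$$J_{k,t}(B)=B+t\,e_k\,g^T(tB^{-1}e_k),\qquad t>0.\tag{8}$$

Writing $u=B^{-1}e_k$, this map adds $t^{p_i}g_i(u)$ to the entry $(k,i)$ and leaves the other rows unchanged. It multiplies the determinant by $1+\sum_i|tu_i|^{p_i}$. If the exponents are distinct and $t$ is large, one entry dominates the new row and acts as a pivot.

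Let $\mathcal U_\epsilon$ be the open set of nonsingular matrices which, after a row permutation, have diagonal entries of modulus greater than 1 and all other entries of modulus less than $\epsilon$.

**Lemma 1** *Let the $q_i>1$ be distinct and let $\epsilon>0$. Every nonsingular matrix can be brought into $\mathcal U_\epsilon$ by finitely many maps (8), followed by multiplication by a number in $(0,1)$.*

**Proof:** Let $\mathcal V$ be the set of matrices that, after a row permutation, have the form $D(I+F)$, where $D$ is diagonal and nonsingular, $F$ has zero diagonal, and $\varphi=\max|F_{ki}|<\epsilon_0$. The small constant $\epsilon_0$ is chosen below. Let $\mathcal R$ be the set of nonsingular matrices that some finite composition of maps (8) sends into $\mathcal V$. It is open. It is also invariant under positive row scalings, since $J_{k,tD_{kk}}(DB)=DJ_{k,t}(B)$ for positive diagonal $D$.

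We show that every nonsingular $B$ is in $\mathcal R$, by induction on the number of rows that are not multiples of coordinate vectors. If there are none, $B\in\mathcal V$. Otherwise take such a row $k$. Among the indices with $u_i\ne0$, take the one with the largest $q_i$. Replace row $k$ by $\operatorname{sgn}(u_i)e_i^T$. The resulting matrix $B'$ is nonsingular because $u_i\ne0$, so $B'\in\mathcal R$ by induction. After row $k$ is divided by $t^{p_i}|u_i|^{q_i}$, the matrix $J_{k,t}(B)$ tends to $B'$ as $t\to\infty$. Hence $J_{k,t}(B)\in\mathcal R$ for large $t$, and $B\in\mathcal R$.

Now let $B=D(I+F)\in\mathcal V$ and take $t=|D_{kk}|$. The new row $k$ has diagonal entry $D_{kk}(2+O(\varphi))$ and other entries $D_{kk}(F_{ki}+O(\varphi^{q_i}))$. If $\epsilon_0$ is small, $D_{kk}$ is multiplied by a factor in $[3/2,3]$, and the new $|F_{ki}|$ are at most $3\varphi/4$. Repeated sweeps over $k$ give $\varphi<\epsilon/6$ and $\min|D_{kk}|>2$. Next apply the map to the row with the smallest $|D_{kk}|$, until these numbers are within a factor 3 of each other. Finally rescale so that $\min|D_{kk}|=2$. □

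### 3.1 Practical Considerations

Each sample is used once and costs $O(N^2)$ operations. The rescaling (6) is only a tool for the analysis. To choose the exponents one needs bounds on the tail indices, but not their values.

Separation is obtained up to the usual scale indeterminacy. The matrix $W^{(n)}$ itself does not converge to a nonsingular limit, since its rows shrink as the outliers grow. The outputs can be rescaled outside the adaptation loop.

Our results are asymptotic. We give no bound on the initial transient, which may be very long for large $N$.

## 4 Relation with Existing Algorithms

**Equivariant algorithms:** Recursion (3) is the transposed form of the natural gradient rule. A similar normalization was introduced for EASI by Cardoso and Laheld [2]. The stability conditions of [1, 3] and of the recent account [4] involve moments that are infinite here. Cheung and Xu [5] give a global analysis for two channels and a cubic nonlinearity.

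**On-line tensor methods:** Ge et al. [6] and Li and Jordan [7] prove convergence of stochastic algorithms in arbitrary dimension, with finite-time bounds. They assume orthogonal mixtures and light tails.

**Batch methods for heavy tails:** Chen and Bickel [8] prove consistency of a characteristic function estimator. Anderson et al. [9] give polynomial-time algorithms, which require either a moment of order greater than one or an orthogonal mixture. These methods do not need (2). It is known that extreme observations align with the columns of $H$ [10, 11], and that heavy tails allow rates faster than $n^{-1/2}$ [12]. To our knowledge, no published result shows that an on-line equivariant rule separates such sources from every initial matrix.

**Tools:** The combination of a drift condition, controllability and local trapping is classical for Markov chains and stochastic approximation [13, 14]. The function $\Delta$ in Appendix B is the one that defines Auerbach bases [15]. Matrices built from projective planes were used as local optimizers of an entrywise norm in [16].

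## 5 Convergence Analysis

Write $\bar\alpha=\max_k\alpha_k$ and $\underline\alpha=\min_k\alpha_k$.

**Theorem 1** *Assume that*

1. *the pairs $(s(n),v(n))$ are i.i.d., and the sources are pairwise independent and satisfy (2);*
2. *$v$ is independent of $s$ and $E\|v\|^{2\bar\alpha}<\infty$ (the case $v=0$ is allowed);*
3. *the exponents satisfy*
$$q_i>\frac{\bar\alpha}{\min(1,\underline\alpha)}\quad\text{for all }i;\tag{9}$$
4. *the exponents are pairwise distinct.*

*Then, for every nonsingular initial matrix, algorithm (3)–(4) separates the sources almost surely. More precisely, with probability one there is a permutation $\pi$ such that*

$$\frac{G^{(n)}_{ik}}{G^{(n)}_{i\pi(i)}}=O\big(n^{-1/\alpha_k}(\log n)^{C}\big)\qquad\text{for all }i\text{ and }k\ne\pi(i).\tag{10}$$

*The exponent $C$ is deterministic, while $\pi$ and the implied constant are random.*

Appendix A contains the proof. When the tail index is common to all sources, one polynomial choice covers all the infinite-variance cases.

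**Corollary 1** *Under assumptions 1 and 2 with $\alpha_k=\alpha\in(0,3)$ for all $k$, the nonlinearities $g_i(y)=y_i^{2i+1}$ give (10) almost surely, from every nonsingular initial matrix.*

**Proof:** The exponents are distinct and at least $3>\max(1,\alpha)$. □

Next we show that, for $\alpha_k<2$, even a batch method cannot improve the exponent in (10). Call $W$ *$(k,\delta)$-accurate for $H$* if, for some $\pi$, all the ratios in (10) formed from $WH$ have modulus at most $1/2$, and those of source $k$ have modulus less than $\delta/2$.

**Theorem 2** *Suppose that assumptions 1 and 2 hold with mutually independent sources, that $\alpha_k<2$, and that another source $s_l$ has a density with finite Fisher information. There is $c>0$ with the following property. For $\delta=cn^{-1/\alpha_k}$, every estimator based on $n$ observations fails to be $(k,\delta)$-accurate with probability at least $1/4$, either under $H$ or under $H'=H(I+\delta e_le_k^T)$.*

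**Proof:** Passing from $H$ to $H'$ amounts to shifting $s_l$ by $\delta s_k$. Conditioning on $s_k$ shows that the squared Hellinger distance between the two source laws is at most $C\,E\min(1,\delta^2s_k^2)\le C'\delta^{\alpha_k}$. Adding noise cannot increase it, and it is subadditive over samples. For small $c$, the total variation distance between the two samples is therefore at most $1/2$.

Suppose that $W$ is accurate for $H$, and let $\pi(i)=l$. In row $i$ of $WH'$, entry $l$ is still the largest in modulus, and the ratio of entry $k$ to entry $l$ exceeds $\delta/2$. Thus $W$ is not accurate for $H'$. The two probabilities of success consequently add up to at most $3/2$. □

Finally, heavy tails alone do not produce global convergence: assumption 4 cannot be dropped.

**Theorem 3** *Fix $q>1$, let $\ell$ be a sufficiently large prime, and put $N=\ell^2+\ell+1$. Suppose that assumptions 1–3 hold with all $q_i=q$. For every sufficiently large starting time $n_0$, there is a nonempty open set of initial matrices from which, with probability at least $1/2$, all the ratios $G^{(n)}_{ik}/G^{(n)}_{jk}$ remain bounded for all time.*

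On this event the products $G_{i\pi(j)}G_{j\pi(i)}/(G_{i\pi(i)}G_{j\pi(j)})$ stay away from zero for every $\pi$, so the sources are not separated. The proof is in Appendix B.

## 6 Conclusions

For sources with power-law tails, the normalized step size makes on-line iterative inversion perform an elimination driven by the outliers. Under the assumptions of Theorem 1, distinct exponents select the pivots and give almost sure separation from every nonsingular starting point, in any dimension. The rate is optimal up to logarithms in the setting of Theorem 2. Light-tailed sources, a constant gain and the length of the transient are not covered by these results.

## A Convergence Analysis of the Normalized Algorithm

Constants $C,c>0$ depend only on the model, $\mu$ and the exponents, and may change from line to line. We write $\nu=\nu_n$ and $\bar p=\max p_i$, and we take $n$ large. By (9), $q_i>1$, $q_i>\alpha_l$ and $q_i\alpha_k>\alpha_l$ for all $i,k,l$.

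### A.1 Tail estimates

By (2) and assumption 2, $P(|z_k|>t)\sim c_kt^{-\alpha_k}$. Moreover, for $k\ne l$ and all $t,t'>0$,

$$P(|z_k|>t,\ |z_l|>t')\le C\,t^{-\alpha_k}t'^{-\alpha_l}.\tag{11}$$

For $t,t'\ge1$, split each event according to whether the source or the noise is large. Three of the four cases follow from independence, and the fourth from the moment of order $2\bar\alpha$. If $t<1$ or $t'<1$, the marginal bound suffices. Consequently,

$$P(|\xi_k|>t)\le C\nu t^{-\alpha_k},\qquad P(|\xi_k|>t,\ |\xi_l|>t')\le C\nu^2t^{-\alpha_k}t'^{-\alpha_l},\tag{12}$$

and $P(|\xi_k|>t)\sim c_k\nu t^{-\alpha_k}$ whenever $t\nu^{-1/\alpha_k}\to\infty$. Define

$$\chi=\sum_i\|\xi\|^{p_i},\qquad Z=\chi+\sum_i\sum_{k\ne l}|z_k|\,|\xi_l|^{q_i}.$$

Split $|z_k|$ into the range $[0,1]$ and dyadic ranges, and use (11) and $\alpha_l/q_i<\alpha_k$. This gives $P(|z_k||\xi_l|^{q_i}>t)\le C\nu t^{-\alpha_l/q_i}$. Hence there are $0<a<a'<1$ such that $P(Z>t)\le C\nu(t^{-a}+t^{-a'})$ for all $t>0$. Put $\theta=a/2$ and $\phi(t)=\min(t,t^\theta)$. Integrating the tail bound, we obtain

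$$E\,\phi(\lambda Z)\le C\nu\lambda^{a},\qquad 0<\lambda\le1.\tag{13}$$

We will use $\min(1,t)\le\phi(t)$ and $\log(1+t)\le\phi(t)/\theta$. With $\gamma=1+\|B^{-1}\|$ and $X=\|\xi\|\,\|g(\eta)\|$, we also have

$$X\le\gamma^{\bar p}\chi,\qquad T-1\le\gamma^{\bar p}\chi,\qquad X\le(1-1/\bar p)(T-1)+\chi.\tag{14}$$

The last bound is Young's inequality applied to each term $\|\xi\||\eta_i|^{q_i}$.

### A.2 Return to a compact set

**Lemma 2** *There is a compact set $\mathcal K$ of nonsingular matrices that $B_n$ visits infinitely often, almost surely.*

**Proof:** Expectations are conditional on $B_n=B$, and the subscript $+$ denotes time $n+1$. In terms of the singular values $\sigma_i$ of $B$, put

$$U=\prod_i(1+1/\sigma_i)^\theta,\qquad V=\log(1+\|B\|),$$

so that $\gamma^\theta\le U\le\gamma^{N\theta}$. Rotfel'd's inequality [17, Chapter IV] states that

$$\prod_i(1+\sigma_i(A+A'))\le\prod_i(1+\sigma_i(A))\prod_i(1+\sigma_i(A')).$$

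The rank-one update in (7) multiplies $\det B$ by $T$, and the other factors change singular values by $1+O(\nu)$. Thus $U_+\le(1+C\nu)\,U\,((1+X)/T)^\theta$.

By (14), $(1+X)/T\le1-(1-1/T)/\bar p+Z$. By concavity and subadditivity of $t^\theta$, its $\theta$-th power is at most $1-\theta(1-1/T)/\bar p+\phi(Z)$. Writing $\omega=E[1-1/T]$, we get

$$E[U_+-U]\le U(-c\,\omega+C\nu).\tag{15}$$

Suppose that the largest entry of $B^{-1}$ is at $(i,k)$ and has modulus at least $2M$. If $|\xi_k|>1/M$ and $|\xi_l|\le1/(2NM)$ for $l\ne k$, then $|\eta_i|\ge1$ and $T\ge2$. So $\omega\ge c_kM^{\alpha_k}\nu/4$ for large $n$. Taking $M$ large, we find $\gamma_0$ such that

$$\gamma\ge\gamma_0\ \Longrightarrow\ \omega\ge\nu\ \text{ and }\ E[U_+-U]\le-c\,\gamma^\theta\omega.\tag{16}$$

Together, (15) and (16) give $E[U_+-U]\le C_1\nu$ for every $B$.

For $V$, recursion (7) gives

$$V_+-V\le-\frac{\nu}{T}\,\frac{\|B\|}{1+\|B\|}+\log\Big(1+\frac{X}{1+\|B\|}\Big)+\frac Cn.\tag{17}$$

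By (14), $\log(1+X)\le\log T+\log(1+Z)$ and

$$\log T\le(1-1/T)(1+\log T)\le(1-1/T)(1+\bar p\log\gamma)+\log(1+Z).$$

Hence $E[V_+-V]\le(1+\bar p\log\gamma)\omega+C\nu$.

Let $L=U+(2C_1+2)V$. By (16) and the last bound, there is $\gamma_1$ such that $E[L_+-L]\le-\nu$ whenever $\gamma\ge\gamma_1$. If $\gamma\le\gamma_1$, then (13) and (14) show that $\omega=O(\nu)$, and that the logarithm in (17) has expectation $O(\nu\|B\|^{-a})$ for large $\|B\|$. So there is $R$ such that $\|B\|\ge R$ implies $E[V_+-V]\le-\nu/2$, and again $E[L_+-L]\le-\nu$.

Take $\mathcal K=\{\gamma\le\gamma_1,\ \|B\|\le R\}$, and let $\tau$ be its first hitting time from time $n$. Since $L\ge0$, we have $E\sum_{n\le m<\tau}\nu_m\le L(B)$. As $\sum\nu_m=\infty$, $\tau$ is almost surely finite. □

### A.3 Following an ideal outlier

**Lemma 3** *Let $B^*$ be nonsingular, $0<\lambda<1$ and $t>0$, and let $\mathcal O$ be a neighborhood of $J_{k,t}(\lambda B^*)$. There are a neighborhood $\mathcal O'$ of $B^*$ and $c'>0$ such that, for all large $n$, the chain started at any $B_n\in\mathcal O'$ later visits $\mathcal O$ with probability at least $c'$.*

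**Proof:** Put $\tau_m=\sum_{n\le l<m}\nu_l$ and $\tau^*=-\log\lambda$, and take a small $\delta<t/2$. For each $m$ with $\tau^*\le\tau_m\le\tau^*+\delta$, let $\mathcal E_m$ be the event that

$$\max_{n\le l<m}\|\xi(l)\|_\infty\le\delta,\qquad\sum_{n\le l<m}\chi(l)\le\delta,\qquad\min_\pm\|\xi(m)\pm te_k\|_\infty\le\delta.$$

By (12), the first condition has probability at least some $c(\delta)>0$. Given that condition, the sum has expectation $O(\delta^{\min p_i-\bar\alpha})=o(\delta)$. For small $\delta$, the second condition then has conditional probability at least $1/2$. The third is independent of the others and has probability at least $c(\delta)\nu_m$. The events $\mathcal E_m$ are disjoint, so the probability of their union is bounded below uniformly in large $n$.

Let $\|B_n-B^*\|<\delta$. While $B_l$ remains in a fixed compact nonsingular neighborhood of $\{e^{-\tau}B^*:0\le\tau\le\tau^*+1\}$, (7) and (14) give

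$$B_{l+1}=(1-\nu_l)B_l+O(\chi(l))+o(\nu_l).$$

On $\mathcal E_m$, induction yields $B_l=e^{-\tau_l}B^*+O(\delta)+o(1)$ for $l\le m$. Hence $B_{m+1}=J_{k,t}(\lambda B^*)+O(\delta)+o(1)$, which lies in $\mathcal O$ for small $\delta$ and large $n$. □

### A.4 Trapping and rate

Fix an integer $K$. Divide the times from $n$ onward into consecutive blocks $I_K,I_{K+1},\dots$, each as short as possible subject to $\sum_{m\in I_j}\nu_m\ge1$. Let $n_j$ be the first time in $I_j$, and put $\rho_j=\nu_{n_j}^{1/\bar\alpha}$. Since $j\le K+C\log^2n_j$,

$$\sum_{j\ge K}j^{r}\rho_j\to0\quad\text{as }n\to\infty,\text{ for every fixed }r.\tag{18}$$

Put $\kappa=2/a$. Let $\mathcal G$ be the event that, for all $j\ge K$ and all $k$,

$$\max_{m\in I_j}|\xi_k(m)|>1/j,\qquad\sum_{m\in I_j}Z(m)\le j^\kappa.\tag{19}$$

For large $n$, the first condition fails with probability at most $\exp(-cj^{\alpha_k})$. The second fails with probability at most $\sum_{m\in I_j}E\min(1,Z(m)/j^\kappa)\le Cj^{-2}$, by (13). Thus $P(\mathcal G)\ge1/2$ if $K$ is large and then $n$ is large. On $\mathcal G$, for $k\ne l$,

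$$\sum_{I_j}|\xi_k|^{p_i}\le j^\kappa,\qquad\sum_{I_j}|\xi_k||\xi_l|^{q_i}\le j^\kappa\nu_{n_j}^{1/\alpha_k}\le j^\kappa\rho_j.\tag{20}$$

In (7), each entry $B_{ki}+\xi_kg_i(\eta)$ is multiplied by a factor $\exp(-\nu/T+o(\nu))$. For large $n$, the product of these *multipliers* over any subinterval of a block lies in $[1/4,5/4]$.

**Lemma 4** *For $K$ sufficiently large there is $\epsilon>0$ such that, for all large $n$, if $B_n\in\mathcal U_\epsilon$ then (10) holds on $\mathcal G$.*

**Proof:** Relabel the sources, and use the oddness of $g$ to change the signs of columns, so that $d_i=B_{ii}>1$ at time $n$. Let $\beta$ be the largest modulus of an off-diagonal entry. Put $r=2\bar p+\kappa+1$ and define

$$\beta_K=\epsilon+K^r\rho_K,\qquad\beta_{j+1}=\tfrac78\beta_j+(j+1)^r\rho_{j+1}.$$

By (18), for any fixed $r'$, the quantity $\sup_jj^{r'}\beta_j$ is as small as we wish when $\epsilon$ is small and $n$ is large. We prove by induction on time that

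$$d_i\ge\frac1{20j},\ \ \beta\le\beta_j\ \text{ at time }n_j;\qquad d_i\ge\frac1{100j},\ \ \beta\le2\beta_j\ \text{ throughout }I_j.\tag{21}$$

While these bounds hold, the Neumann series for $Q=B^{-1}$ gives

$$|Q_{il}|\le Cj,\qquad|Q_{ik}|\le Cj^2\beta_j\ \ (k\ne i),\qquad Q_{ii}\ge1/(2d_i).$$

*Off-diagonal entries.* For $k\ne i$,

$$|\xi_kg_i(\eta)|\le C|Q_{ik}|^{q_i}|\xi_k|^{p_i}+C\sum_{l\ne k}|Q_{il}|^{q_i}|\xi_k||\xi_l|^{q_i}.$$

By (20), if $K$ is large, the sum of these increments within the block is at most

$$\tfrac18j^r\big(\beta_j^{q_i}+\nu_{n_j}^{1/\alpha_k}\big)\le\tfrac14\beta_j.\tag{22}$$

The last inequality uses $q_i>1$ and $\beta_j\ge j^r\rho_j$. So $\beta\le\frac54\cdot\frac54\beta_j\le2\beta_j$ within the block.

By (14) and (19), $\sum_{I_j}\nu_m(1-1/T)\le C\nu_{n_j}j^{\bar p+\kappa}$, which is small. The product of the multipliers over the whole block is therefore at most $1/2$. At the end of the block, $\beta\le(\frac12+\frac5{16})\beta_j\le\beta_{j+1}$.

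*Diagonal entries.* Write $\eta_i=Q_{ii}\xi_i+\zeta$. If $|\zeta|\le Q_{ii}|\xi_i|/2$, then $\eta_i$ has the sign of $\xi_i$ and $|\eta_i|\ge|\xi_i|/(4d_i)$. Otherwise $|\eta_i|\le3|\zeta|$ and $|\xi_i|/(4d_i)\le|\zeta|$. In both cases,

$$\xi_ig_i(\eta)\ge|\xi_i|\Big(\frac{|\xi_i|}{4d_i}\Big)^{q_i}-C|\xi_i||\zeta|^{q_i}.$$

By (20), the subtracted terms add up to at most $\beta_j$ within the block. Hence $d_i\ge\frac1{80j}-\frac54\beta_j\ge\frac1{100j}$ throughout.

By (19), some step has $|\xi_i|>1/j$. At that step, $d_i+|\xi_i|(|\xi_i|/(4d_i))^{q_i}\ge|\xi_i|/4$. So at the end of the block, $d_i\ge\frac1{16j}-\frac54\beta_j\ge\frac1{20j}$. This proves (21).

*Rate.* As $j\to\infty$, we have $j\asymp\log^2n_j$ and $\nu_{n_{j+1}}/\nu_{n_j}\to1$. Thus $\beta_j=O(j^r\rho_j)$. Since $q_i/\bar\alpha>1/\alpha_k$, the left side of (22) is $O(j^r\nu_{n_j}^{1/\alpha_k})$. Earlier contributions are at least halved in each block, so at time $m$

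$$|B_{ki}|=O(\nu_m^{1/\alpha_k}\log^{2r}m)\ \ (k\ne i),\qquad1/d_i=O(\log^2m).$$

By (6), $(G^{(m)})^{-1}=(I+F)D$, where $D$ is diagonal and column $k$ of $F$ is $O(\nu_m^{1/\alpha_k}\log^{2r+2}m)$. The same bound holds for column $k$ of $(I+F)^{-1}-I=-(I+F)^{-1}F$. Since $G^{(m)}=D^{-1}(I+F)^{-1}$, this proves (10). □

### A.5 Proof of Theorem 1

Let $\mathcal S$ be the event that (10) holds for some $\pi$. Call $B^*$ *favorable* if $P(\mathcal S\mid B_n=B)$ has a positive lower bound for all $B$ near $B^*$ and all large $n$. The favorable matrices form an open set, which contains $\mathcal U_\epsilon$ by Lemma 4.

By Lemma 3 and the Markov property, $B$ is favorable whenever $J_{k,t}(\lambda B)$ is. By openness, letting $\lambda\to1$ or $t\to0$, $B$ is also favorable whenever $J_{k,t}(B)$ or $\lambda B$ is. Lemma 1 now shows that every nonsingular matrix is favorable.

By compactness, $P(\mathcal S\mid B_n=B)\ge c>0$ for all $B\in\mathcal K$ and all large $n$. By Lemma 2, the conditional probability of $\mathcal S$ given the past is almost surely at least $c$ infinitely often. By Lévy's zero-one law, it converges to the indicator of $\mathcal S$. Hence $P(\mathcal S)=1$. □

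## B Failure of a Common Exponent

Let $p=q+1$. Denote the rows of $B$ by $b_k$, and put

$$\Delta(B)=|\det B|\Big/\prod_k\|b_k\|_{p/q}.$$

This depends only on the matrix $\hat B$ obtained by normalizing the rows of $B$. For $u=B^{-1}e_k$, we have $\|g(u)\|_{p/q}=\|u\|_p^q$ and $1=\langle b_k,u\rangle\le\|b_k\|_{p/q}\|u\|_p$. The new row $b_k'=b_k+t^pg(u)$ of $J_{k,t}(B)$ therefore satisfies

$$t\le\frac{1+t^p\|u\|_p^p}{\|u\|_p}\le\|b_k'\|_{p/q}\le\|b_k\|_{p/q}\,(1+t^p\|u\|_p^p).\tag{23}$$

In particular, $\Delta(J_{k,t}(B))\ge\Delta(B)$ for all $t$.

**A mixing local maximum.** Let $M$ be the incidence matrix of the projective plane of order $\ell$. Its row and column sums are $\ell+1$, and $MM^T=M^TM=\ell I+\mathbf{11}^T$. Let $A=(1+h)M-h\mathbf{11}^T$, whose entries are $1$ and $-h$. Let $B^*$ have the entries $1$ and $-h^q$ in the same positions. Every off-diagonal entry of $B^*A^T$ equals

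$$(1-\ell h)(1-\ell h^q)-\ell h^p.$$

For large $\ell$, this is positive at $h=1/(\ell+1)$ and negative at $h=1/\ell$. Choose a root between these points. Then $B^*A^T=wI$ with $w=\ell+1+\ell^2h^p$. Considering the vector $\mathbf 1$ and its orthogonal complement shows that the spectral norm of $A$ is at most $2\sqrt\ell$.

Modulo row scalings, we may restrict attention to perturbations $B^*+Y$ with $\sum_iY_{ki}A_{ki}=0$ for each $k$. Split $Y=Y_1+Y_0$ into its parts on and off the support of $M$. Using Frobenius norms, Taylor expansion gives

$$\log\frac{\Delta(B^*+Y)}{\Delta(B^*)}=-\frac1{2w^2}\Big[\frac wq\big(\|Y_1\|^2+h^{1-q}\|Y_0\|^2\big)+\operatorname{tr}\big((YA^T)^2\big)\Big]+o(\|Y\|^2).\tag{24}$$

The constraint says that $Y_1\mathbf1=hY_0\mathbf1$, so $\|Y_1\mathbf1\|\le\|Y_0\|$. Consequently,

$$\|YA^T-(1+h)Y_1M^T\|\le4\sqrt\ell\,\|Y_0\|,\qquad\|Y_1M^T\|^2=\ell\|Y_1\|^2+\|Y_1\mathbf1\|^2\le3\ell\|Y_1\|^2.$$

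Since two lines of the plane meet in exactly one point,

$$\operatorname{tr}\big((Y_1M^T)^2\big)=\|Y_1\mathbf1\|^2+\|Y_1^T\mathbf1\|^2-\|Y_1\|^2\ge-\|Y_1\|^2.$$

For an absolute constant $C$, the bracket in (24) is thus at least

$$\Big(\frac\ell q-4\Big)\|Y_1\|^2-C\ell\,\|Y_1\|\|Y_0\|+\Big(\frac{\ell^q}q-C\ell\Big)\|Y_0\|^2.$$

Because $q>1$, this is positive definite for large $\ell$. So $\hat B^*$ is a strict local maximum of $\Delta$ among row-normalized matrices.

**Trapping.** Take a closed ball of row-normalized matrices around $\hat B^*$ in which $\hat B^*$ is the only maximizer. Take it small enough that all entries of $\hat B$ and $\hat B^{-1}$ keep their signs and stay away from zero. Choose $\delta>0$ such that $\Delta<\Delta(B^*)-2\delta$ at all points of the ball whose distance from the center is at least half the radius. Start with $\hat B$ in the interior of the ball, $\Delta(B)>\Delta(B^*)-\delta$, and all row norms greater than 1.

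Suppose that $\hat B$ is in the ball and $\Delta(B)>\Delta(B^*)-2\delta$. The continuous path $t\mapsto J_{k,t}(B)$ never falls below its initial value of $\Delta$, so after normalization it stays in the inner half of the ball. It does not decrease any row norm, since $b_k$ and $g(u)$ have the same signs.

We work on the event $\mathcal G$ of Section A.4 with $n=n_0$; its construction did not use assumption 4. At each step, let $k$ maximize $|\xi_k|$. The mean value theorem gives

$$\big\|B+\xi g^T(\eta)-J_{k,|\xi_k|}(B)\big\|\le C\|B^{-1}\|^q|\xi_k|^q\sum_{l\ne k}|\xi_l|.\tag{25}$$

The remaining factors in (7) only rescale the rows, because $\Lambda_n$ is now scalar.

We claim, by induction on time, that $\hat B$ stays in the inner half of the ball, and that the row norms are at least $1/(5j)$ at time $n_j$ and at least $1/(25j)$ throughout $I_j$. While this holds, $\|B^{-1}\|\le Cj$. By (20), the errors (25) within the block add up to at most $Cj^{q+\kappa}\rho_j$. By (18), this is an arbitrarily small multiple of $1/j$ when $n_0$ is large.

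The multipliers lose at most a factor 4, which proves the bound on the row norms throughout $I_j$. By (18) and (20), two components of $\xi$ never exceed $1/j$ in modulus at the same step. Hence, by (19) and (23), each row receives an ideal update that leaves its norm above $1/j$. This proves the bound at time $n_{j+1}$.

Finally, the total displacement of $\hat B$ caused by the errors is at most $C\sum_jj^{q+\kappa+1}\rho_j$. For large $n_0$, this is less than half the radius and lowers $\Delta$ by less than $\delta$, which completes the induction.

By (6), the columns of $G^{(n)}$ are multiples of those of $\hat B_n^{-1}$. The entries of this matrix are bounded and bounded away from zero. Since $P(\mathcal G)\ge1/2$, Theorem 3 follows. □

## References

[1] S. Cruces, A. Cichocki and L. Castedo, "An unified perspective of blind source separation adaptive algorithms."

[2] J.-F. Cardoso and B. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing* 44, 1996.

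[3] S. Amari, T.-P. Chen and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks* 10, 1997.

[4] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[5] C. C. Cheung and L. Xu, "Some global and local convergence analysis on the information-theoretic independent component analysis approach," *Neurocomputing* 30, 2000.

[6] R. Ge, F. Huang, C. Jin and Y. Yuan, "Escaping from saddle points: online stochastic gradient for tensor decomposition," *COLT*, 2015.

[7] C. J. Li and M. I. Jordan, "Stochastic approximation for online tensorial independent component analysis," arXiv:2012.14415.

[8] A. Chen and P. J. Bickel, "Consistent independent component analysis and prewhitening," *IEEE Trans. Signal Processing* 53, 2005.

[9] J. Anderson, N. Goyal, A. Nandi and L. Rademacher, "Heavy-tailed independent component analysis," *FOCS*, 2015; arXiv:1509.00727.

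[10] P. Kidmose, "Independent component analysis using the spectral measure for alpha-stable distributions," *Proc. ICA*, 2001.

[11] M. Avella Medina, R. A. Davis and G. Samorodnitsky, "Spectral learning of multivariate extremes," *JMLR* 25, 2024.

[12] Y. Shereshevski, A. Yeredor and H. Messer, "Super-efficiency in blind signal separation of symmetric heavy-tailed sources," *IEEE Workshop on Statistical Signal Processing*, 2001.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.

[14] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[15] A. Weber and M. Wojciechowski, "On the Pełczyński conjecture on Auerbach bases," *Commun. Contemp. Math.* 19, 2017.

[16] T. Banica, I. Nechita and K. Życzkowski, "Almost Hadamard matrices: general theory and examples," *Open Syst. Inf. Dyn.* 19, 2012.

[17] R. Bhatia, *Matrix Analysis*, Springer, 1997.
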